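# Kernel Semi-Implicit Variational Inference with a Near-Optimal Number of Target Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel semi-implicit variational inference (KSIVI) fits a continuous Gaussian mixture to a target on $\mathbb R^d$ by minimizing a kernel Stein discrepancy. Its known convergence guarantee spends $O(\varepsilon^{-4})$ target evaluations to reach an $\varepsilon$-stationary point, and generic variance reduction cannot go below $\varepsilon^{-3}$. In this paper, we show that under the same assumptions

$$\tilde O(\varepsilon^{-\alpha_d}),\qquad \alpha_d=\min\Big\{\frac d3,\ \frac{3d}{d+5}\Big\}<3,$$

evaluations of the unnormalized log-density and its gradient suffice. The constant is polynomial in $d$ and independent of the number of network parameters. The number of network evaluations also falls, from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-3})$. We then prove that the exponent $\alpha_d$ is optimal in every dimension, among randomized algorithms that make polynomially many network queries and raise the expected loss by at most one. A variant that uses only scores beats $\varepsilon^{-3}$ with no smoothness of the kernel and no third derivative of the target.

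## 1 Introduction

Variational inference (VI) approximates a posterior by optimizing over a family of distributions. Semi-implicit variational inference (SIVI; Yin and Zhou, 2018) obtains a rich family by letting a neural network map a random input to the parameters of a simple conditional distribution. The resulting density has no closed form, which complicates training.

Cheng et al. (2024) addressed this difficulty with KSIVI, which minimizes the squared kernel Stein discrepancy (KSD) and needs only conditional scores. Their main theorem states that stochastic gradient descent with batch size $N$ finds an $\varepsilon$-stationary point in

$$O\Big(\frac{L_\phi\mathcal L_0}{\varepsilon^2}\Big(1+\frac{\Sigma_0}{N\varepsilon^2}\Big)\Big)$$

iterations. Here $L_\phi$, $\mathcal L_0$ and $\Sigma_0$ bound the smoothness, the initial gap and the gradient variance. Every sample requires a network evaluation, a target score and a Hessian-vector product of the target, so each of these is used $O(\varepsilon^{-4})$ times. The extended version (Yu et al., 2026) analyzes the same iteration.

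Target evaluations are often the dominant expense, since each can involve a pass over the data or the solution of a differential equation. Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) lowers the count to $O(\varepsilon^{-3})$ when the gradient estimator is smooth in mean square. This rate is optimal for a generic stochastic oracle (Arjevani et al., 2023). KSIVI has more structure: however many parameters the network has, all iterations evaluate one fixed function on $\mathbb R^d$.

In this paper, we use this structure to determine the optimal exponent. Our method caches local Taylor polynomials of the log-density and corrects their error with rare, randomly selected evaluations. A matching lower bound hides a long sequence of weak signals in the target and forces any algorithm to recover each of them. The table compares the guarantees, up to logarithms.

| Result | Assumptions | Target access | Target queries | Network queries |
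|---|---|---|---|---|
| Cheng et al. (2024) | 4.1–4.4 | score, Hessian-vector product | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Theorem 4.7 | 4.1–4.4 | log-density, score | $\varepsilon^{-\alpha_d}$ | $\varepsilon^{-3}$ |
| Theorem 4.8 (lower bound) | 4.1–4.4 | all derivatives | $\varepsilon^{-\alpha_d}$ | any polynomial |
| Theorem 4.9(a) | kernel only bounded and continuous | score | $\varepsilon^{-3d/(d+4)}$ | $\varepsilon^{-3}$ |
| Theorem 4.9(b) | also no third derivative | score | $\varepsilon^{-3d/(d+2)}$ | $\varepsilon^{-3}$ |

## 2 Background

**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and set $\langle x\rangle=1+\|x\|$. The function $U$ equals $\log p$ up to an unknown additive constant, and $s_p=\nabla U$ is the target score. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_0$. We put $\mathcal H=\mathcal H_0^d$ and $k_x=k(\cdot,x)$.

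If $\nabla_{12}k$ is continuous, then $x\mapsto k_x$ is continuously differentiable, and $\nabla k_x\in\mathcal H$ satisfies $\|\nabla k_x\|^2=\operatorname{tr}\nabla_{12}k(x,x)$ (Steinwart and Christmann, 2008, Lemma 4.34).

### 2.1 Semi-Implicit Variational Inference

The variational distribution $q_\phi$ is the law of

$$x=\mu(z;\phi)+\sigma(z;\phi)\odot\xi,\qquad z\sim q(z),\quad \xi\sim\mathcal N(0,I_d),$$

where $z\in\mathbb R^{d_z}$ and $\odot$ is the entrywise product. A *network query* at $(z,\phi)$ returns $\mu$, $\sigma$ and their Jacobians in $\phi$. Our method needs only vector-Jacobian products. A *target query* at $x$ returns $U(x)$ and $s_p(x)$.

### 2.2 Kernel Stein Discrepancy

KSIVI minimizes the squared KSD (Liu et al., 2016; Chwialkowski et al., 2016),

$$\mathcal L(\phi)=\|F(\phi)\|^2,\qquad F(\phi)=\mathbb E_{q_\phi}\big[k_x\,(s_p(x)-s_{q_\phi}(x))\big]\in\mathcal H. \tag{1}$$

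For any representation of $q_\phi$ as a Gaussian mixture, $s_{q_\phi}(x)$ is the conditional expectation of the component score given $x$. The component score can therefore replace $s_{q_\phi}$ in (1). This is the denoising identity behind KSIVI (Vincent, 2011; Cheng et al., 2024).

## 3 Proposed Method

We first move all dependence on $\phi$ into a Gaussian density. The target can then be replaced by a discontinuous surrogate without losing smoothness in $\phi$.

### 3.1 Training Objective

Suppose, as in Section 4, that the entries of $\sigma$ are at least $L^{-1/2}$, with $L\ge1$. Put $\ell=(2L)^{-1/2}$ and $\varsigma=(\sigma^2-\ell^2)^{1/2}$ entrywise. Let $\rho_\phi(y|z)$ be the density of $\mathcal N(\mu,\operatorname{diag}\varsigma^2)$. If $y\sim\rho_\phi(\cdot|z)$ and $\zeta\sim\mathcal N(0,I_d)$ is independent, then $x=y+\ell\zeta$ has law $q_\phi$.

**Proposition 3.1.** *Let $D=k_x\zeta/\ell-\nabla k_x$. Under the assumptions of Section 4, $F(\phi)=\mathbb E_z\int\rho_\phi(y|z)\psi(y)\,dy$, where for any number $u$,*

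$$\psi(y)=\mathbb E_\zeta\big[k_x(s_p(x)+\zeta/\ell)\big]=\mathbb E_\zeta\big[k_x\zeta/\ell+(U(x)-u)D\big]. \tag{2}$$

The second form involves $U$, which can be approximated to one order higher than $s_p$. The first form behaves better in the tails. We use both.

### 3.2 Practical Implementation

Fix an integer $m\ge1$ and a step length $\delta$ such that $1/\delta$ is an integer. Write $h_x=\langle x\rangle/m$.

**The cache.** The *level* of $x$ is the least integer $j\ge0$ with $x\in[-2^j,2^j)^d$. Split this cube into $m^d$ congruent half-open cubes, and let $c$ be the center of the one containing $x$. Let $H_c$ be the symmetric part of the matrix with columns $m(s_p(c+e_i/m)-s_p(c))$. Define

$$\tilde U(x)=U(c)+s_p(c)^\top(x-c)+\tfrac12(x-c)^\top H_c(x-c),\qquad \tilde s(x)=s_p(c)+H_c(x-c).$$

A cell costs $d+1$ target queries on its first visit and none afterwards. The functions $\tilde U$ and $\tilde s$ are deterministic and do not depend on the order of visits.

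**Random features.** Given $y$, draw $\zeta$ and set $x=y+\ell\zeta$. Define

$$(a_0,r)=\begin{cases}\big(k_x\zeta/\ell+(\tilde U(x)-\tilde U(y))D,\ \ (U(x)-\tilde U(x))D\big),&h_y\le1,\\[2pt] \big(k_x(\tilde s(x)+\zeta/\ell),\ \ k_x(s_p(x)-\tilde s(x))\big),&h_y>1.\end{cases} \tag{3}$$

With probability $\pi(y)=\min\{1,h_y^2\}$, make a *fresh* target query at $x$ and set $a_1=r/\pi(y)$. Otherwise set $a_1=0$. By (2), the functions $\psi_j(y)=\mathbb E[a_j|y]$ satisfy $\psi_0+\psi_1=\psi$.

**Thinned samples.** Write $Z=\langle z\rangle$. Large inputs make the network sensitive to $\phi$, so we sample them more often and give them less weight. A *thinned sample anchored at $\bar\phi$* is generated as follows.

1. Draw $1/\delta$ independent inputs $z$, and keep each with probability $\delta Z^2\mathbf 1\{Z^2\le1/\delta\}$.
2. For each kept input, draw $y\sim\rho_{\bar\phi}(\cdot|z)$ and its features $a_0,a_1$.

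With these draws held fixed, define

$$\hat F_j(\phi)=\sum_{\text{kept}}\frac1{Z^2}\frac{\rho_\phi(y|z)}{\rho_{\bar\phi}(y|z)}\,a_j,\qquad F_j(\phi)=\mathbb E\hat F_j(\phi)=\mathbb E_z\Big[\mathbf 1\{Z^2\le1/\delta\}\int\rho_\phi\psi_j\,dy\Big].$$

The truncated loss $\|F_0+F_1\|^2$ is the sum of

$$f_0=\|F_0\|^2\qquad\text{and}\qquad f_1=\langle 2F_0+F_1,F_1\rangle.$$

Using a second, independent thinned sample with the same anchor, marked by primes, we estimate these by

$$\hat f_0=\langle\hat F_0,\hat F_0'\rangle,\qquad \hat f_1=\langle2\hat F_0+\hat F_1,\hat F_1'\rangle. \tag{4}$$

These inner products are computed from $k$, $\nabla_1k$, $\nabla_2k$ and $\operatorname{tr}\nabla_{12}k$. When only $\hat f_0$ is needed, the features $a_1$ are not generated, so no fresh query is made.

Algorithm 1 tracks the two gradients separately, using the recursive estimator and normalized step of SPIDER (Fang et al., 2018).

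> **Algorithm 1: KSIVI with a cached target**
>
> **Input:** $\phi_0$, step length $\delta$, number of iterations $T$.
>
> Set $m=\lfloor\delta^{-\alpha_d/d}\rfloor$, $m_0=1$ and $m_1=m$. Set $\mathcal J=\{0\}$ if $d\le4$, and $\mathcal J=\{0,1\}$ otherwise.
>
> For $t=0,\dots,T-1$, using new independent samples anchored at $\phi_t$:
>
> 1. For each $j\in\mathcal J$:
>    - If $\lceil(m_j\delta)^{-1}\rceil$ divides $t$, let $v_{j,t}$ be the mean of $\lceil m_j^{-4}\delta^{-2}\rceil$ copies of $\nabla\hat f_j(\phi_t)$.
>    - Otherwise, let $v_{j,t}$ be $v_{j,t-1}$ plus the mean of $\lceil m_j^{-3}\delta^{-1}\rceil$ copies of $\nabla\hat f_j(\phi_t)-\nabla\hat f_j(\phi_{t-1})$.
> 2. Set $v_t=\sum_{j\in\mathcal J}v_{j,t}$ and $\phi_{t+1}=\phi_t-\delta v_t/\|v_t\|$, with $0/0=0$.
>
> **Output:** $\hat\phi$ drawn uniformly from $\phi_0,\dots,\phi_{T-1}$.

## 4 Theoretical Results

We work under the four assumptions of Cheng et al. (2024). The derivatives appearing in them are understood to be continuous, and the bounds hold for all arguments.

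**Assumption 4.1.** $\max\{k,\|\nabla_1k\|,\|\nabla_{11}k\|,\|\nabla_{12}k\|\}\le B^2$.

**Assumption 4.2.** $\|\nabla^2U\|\le L$ and $\|\nabla^3U\|\le M$.

**Assumption 4.3.** The first two derivatives of $\mu(z;\phi)$ and $\sigma(z;\phi)$ in $\phi$ have norm at most $G(1+\|z\|)$. The entries of $\sigma$ are at least $L^{-1/2}$.

**Assumption 4.4.** $\mathbb E\|z\|^4=O(d_z^2)$ and $\mathbb E_{q_\phi}\|x\|^4\le s^4$.

Increasing $L$ only weakens these assumptions, so we take $L\ge1$. Let

$$\Lambda=\max\{2,d,d_z,B,L,M,G,s,\|s_p(0)\|\}.$$

The original bounds involve a zero $x^*$ of $s_p$, and $\|s_p(0)\|\le L\|x^*\|$. **The symbol $\lesssim$ hides a factor $\Lambda^C$, where $C$ is an absolute constant.** In particular, it hides nothing exponential in $d$ and nothing that depends on the dimension of $\phi$.

We first bound the smoothness and bias, then the variance.

**Theorem 4.5.** *Under Assumptions 4.1–4.4, at every $\phi$,*

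$$\mathcal L+\|\nabla^2\mathcal L\|\lesssim1,\qquad \|\nabla\mathcal L-\nabla f_0-\nabla f_1\|\lesssim\delta,\qquad\|\nabla f_1\|\lesssim m^{-3}.$$

**Theorem 4.6.** *Suppose also that $\delta\le\Lambda^{-C_0}$, for a sufficiently large absolute constant $C_0$. If $\|\phi-\bar\phi\|\le\delta$, the estimators anchored at $\bar\phi$ satisfy*

$$\mathbb E\nabla\hat f_j(\phi)=\nabla f_j(\phi),\qquad\mathbb E\|\nabla\hat f_j(\phi)\|^2\lesssim m_j^{-4},\qquad\mathbb E\|\nabla^2\hat f_j(\phi)\|^2\lesssim m_j^{-2}.$$

*In expectation, a thinned sample keeps $\lesssim1$ inputs and makes $\lesssim m^{-2}$ fresh queries.*

Call a random point $\hat\phi$ an *$\varepsilon$-solution* if

$$\mathbb E\|\nabla\mathcal L(\hat\phi)\|\le\varepsilon\qquad\text{and}\qquad\mathbb E\mathcal L(\hat\phi)\le\mathcal L(\phi_0)+1. \tag{5}$$

The first condition is the conclusion of the original theorem. We add the second because a bounded loss can have small gradients on plateaus far above its initial value. Our upper bounds guarantee both conditions, and the lower bound uses both.

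**Theorem 4.7 (Main theorem).** *Under Assumptions 4.1–4.4, for every $\varepsilon\in(0,1]$, Algorithm 1 returns an $\varepsilon$-solution for suitable $\delta$ and $T\lesssim\varepsilon^{-2}$. Its expected number of target queries is*

$$\lesssim\varepsilon^{-\alpha_d}\log(2/\varepsilon),\qquad\alpha_d=\frac{3d}{\max\{9,d+5\}}.$$

*Its expected numbers of network queries and kernel evaluations are $\lesssim\varepsilon^{-3}$.*

For $d\ge5$, the exponent balances a cache of size about $m^d$ against about $m^{-5}\varepsilon^{-3}$ fresh queries. For $d\le4$, the cache alone is accurate enough. The next theorem shows that the exponent cannot be improved in either regime.

**Theorem 4.8 (Lower bound).** *Fix $d\ge1$ and $a>0$. There is a constant $\Lambda_d$ such that the following holds for all sufficiently small $\varepsilon$. Suppose a randomized algorithm returns an $\varepsilon$-solution, with at most $\varepsilon^{-a}$ expected network queries, on every instance in dimension $d$ that satisfies Assumptions 4.1–4.4 with $\Lambda\le\Lambda_d$. Then on some such instance its expected number of target queries is at least*

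$$\varepsilon^{-\alpha_d}\log^{-120}(1/\varepsilon).$$

*This holds even if $k$ and $q(z)$ are known, a target query returns all derivatives of $U$, and a network query returns derivatives up to order two for all $z$ at once.*

Finally, the $\varepsilon^{-3}$ rate can be beaten with less information and weaker assumptions than the original theorem uses.

**Theorem 4.9.** *Replace Assumption 4.1 by the condition that $k$ is continuous and $k(x,x)\le B^2$. Suppose target queries return only $s_p$. A variant of Algorithm 1 returns an $\varepsilon$-solution with $\lesssim\varepsilon^{-3}$ expected network queries. Its expected number of target queries is*

- *(a) $\lesssim\varepsilon^{-3d/(d+4)}\log(2/\varepsilon)$ under Assumptions 4.2–4.4;*
- *(b) $\lesssim\varepsilon^{-3d/(d+2)}\log(2/\varepsilon)$ if Assumption 4.2 is weakened to $L$-Lipschitz continuity of $s_p$, with $M$ omitted from $\Lambda$.*

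This covers nondifferentiable kernels such as the Laplace kernel. All proofs are in Appendix A.

## 5 Related Works

The closest works are Cheng et al. (2024) and Yu et al. (2026). The latter adds generalization bounds and a hierarchical family. Wang et al. (2026) analyze an ELBO-based semi-implicit method and obtain the usual stochastic gradient rate, up to a score-estimation error.

Several ingredients of our method have precedents. Recursive gradient estimation is due to Nguyen et al. (2017) and Fang et al. (2018), and Zhang and Xiao (2021) extend it to nested expectations. Importance weights are combined with variance reduction in policy optimization (Papini et al., 2018; Paczolay et al., 2026). In VI, Sakaya and Klami (2017) and Zimmermann et al. (2024) reuse model evaluations across iterations. Paisley et al. (2012) and Miller et al. (2017) use Taylor expansions as control variates. Integrating a piecewise polynomial approximation and sampling its residual is classical in randomized quadrature, as are lower bounds built from random bumps (Bakhvalov, 1959). Our upper bound shares one approximation across a whole nonconvex optimization run and chooses the sampling probabilities so that fourth moments suffice.

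The chain in our lower bound adapts the monotone coupling of Carmon et al. (2020), which also underlies Arjevani et al. (2023). Our setting requires a different construction because the target oracle is exact, its dimension is fixed, and it is charged separately from the network. Park et al. (2026) prove query lower bounds for Gaussian VI in terms of the condition number. Recent results on stationary points in fixed dimension (arXiv:2612.42959) fix the dimension of the optimization variable, which is unrestricted here.

## 6 Conclusion

Under the original KSIVI assumptions, the number of target evaluations can be reduced from $O(\varepsilon^{-4})$ to $\tilde O(\varepsilon^{-\alpha_d})$, and the exponent $\alpha_d$ is optimal in the model of Theorem 4.8. The same method uses $O(\varepsilon^{-3})$ network evaluations and no Hessian-vector products of the target.

## 7 Limitation

The results concern stationarity and do not give global optimality. For $d\ge4$ the gain over the exponent three is $15/(d+5)$, which is small in high dimension. We have not optimized the polynomial in $\Lambda$ or tested the method numerically. Thinning draws $\lesssim\varepsilon^{-4}$ raw inputs $z$, although only the norm of a discarded input is computed.

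The lower bound is a worst-case statement. It uses a constant or very wide Gaussian kernel, a mixing distribution with rare large inputs, and a black-box network with polynomially many parameters. Particular kernels or architectures may allow smaller exponents. We do not know whether Theorem 4.9 is optimal for score-only access.

## A Proofs

### A.1 Proof of Proposition 3.1

Given $y$, the law of $x$ is $\mathcal N(y,\ell^2I)$, whose score is $-\zeta/\ell$. The identity of Section 2.2 gives the first form of $\psi$. Gaussian integration by parts gives

$$\mathbb E_\zeta\big[k_xs_p(x)+(U(x)-u)\nabla k_x\big]=\mathbb E_\zeta\big[(U(x)-u)k_x\zeta/\ell\big].$$

It applies because $k_x$ and $\nabla k_x$ are bounded, while $U$ and $s_p$ grow polynomially. Rearranging gives the second form. ∎

### A.2 Two lemmas

**Lemma A.1.** *For every $y$,*

$$\mathbb E[\|a_0\|^2|y]\lesssim\langle y\rangle^2,\qquad\mathbb E[\|a_1\|^2|y]\lesssim\min\{h_y^4,h_y^2\},\qquad\|\psi_1(y)\|\lesssim\min\{h_y^3,h_y\}.$$

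*Proof.* If $x$ has level $j$, then $2^j\le2\langle x\rangle$, so $\|x-c\|\le2\sqrt d\,h_x$. Assumption 4.2 gives $\|H_c\|\le\sqrt dL$ and $\|H_c-\nabla^2U(c)\|\le\sqrt dM/m$. Since $1/m\le h_x$, Taylor's theorem yields

$$|U(x)-\tilde U(x)|\lesssim h_x^3,\qquad\|s_p(x)-\tilde s(x)\|\lesssim\min\{h_x^2,h_x\}. \tag{6}$$

The bound by $h_x$ uses only Lipschitz continuity of $s_p$.

For $x=y+\ell\zeta$ we have $h_x\le h_y\langle\zeta\rangle$ and $\|D\|\lesssim\langle\zeta\rangle$. We also have $\|s_p(x)\|\lesssim\langle y\rangle\langle\zeta\rangle$ and $|U(x)-U(y)|\lesssim\langle y\rangle\langle\zeta\rangle^2$. Substituting into the two cases of (3) gives

$$\|a_0\|\lesssim\langle y\rangle\langle\zeta\rangle^4,\qquad\|r\|\lesssim\min\{h_y^3,h_y\}\langle\zeta\rangle^4.$$

The claims follow from $\psi_1=\mathbb E[r|y]$ and $\mathbb E[\|a_1\|^2|y]=\mathbb E[\|r\|^2|y]/\pi(y)$. ∎

Put $W=1+\|\mu(z;\phi)\|+\|\sigma(z;\phi)\|$. By Jensen's inequality, $\mathbb E[\|x\|^4|z]\ge(\|\mu\|^2+\|\sigma\|^2)^2$. Assumption 4.4 and Hölder's inequality therefore give

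$$\mathbb E[Z^iW^n]\lesssim1\qquad(i,n\ge0,\ i+n\le4). \tag{7}$$

**Lemma A.2.** *For $i\in\{0,1,2\}$ and $0\le n\le4$,*

$$\int\|\nabla_\phi^i\rho_\phi\|\langle y\rangle^n\,dy\lesssim Z^iW^n. \tag{8}$$

*If also $\delta\le\Lambda^{-C_0}$, $Z^2\le1/\delta$ and $\|\phi-\bar\phi\|\le\delta$, then*

$$\int\frac{\|\nabla^i_\phi\rho_\phi\|^2}{\rho_{\bar\phi}}\langle y\rangle^n\,dy\lesssim Z^{2i}W^n. \tag{9}$$

*Proof.* The entries of $\varsigma$ are at least $\ell$. On $[\sqrt2\ell,\infty)$, the first two derivatives of $\sigma\mapsto\sqrt{\sigma^2-\ell^2}$ are bounded by $\sqrt2$ and $1/\ell$. Hence the $i$th derivative of $(\mu,\varsigma)$ in $\phi$ is $\lesssim Z^i$ for $i=1,2$.

Let $e=(y-\mu)/\varsigma$ entrywise. Differentiating the Gaussian density gives

$$\|\nabla^i_\phi\rho_\phi\|\lesssim Z^i\langle e\rangle^4\rho_\phi,\qquad\text{and also}\qquad\langle y\rangle\le W\langle e\rangle.$$

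Under $\rho_\phi$, the vector $e$ is standard Gaussian. This proves (8).

By Cauchy–Schwarz under $\rho_\phi$, the left side of (9) is $\lesssim Z^{2i}W^n(\int\rho_\phi^3/\rho_{\bar\phi}^2)^{1/2}$. Let bars denote values at $\bar\phi$, and put $u_l=(\mu_l-\bar\mu_l)/\bar\varsigma_l$ and $b_l=\varsigma_l/\bar\varsigma_l$. Then $|u_l|+|b_l-1|\lesssim Z\delta\le\sqrt\delta$, so both terms are at most $1/(10d)$ when $C_0$ is large. A Gaussian integral gives

$$\int\frac{\rho_\phi^3}{\rho_{\bar\phi}^2}\,dy=\prod_{l=1}^d\frac{\exp\big(3u_l^2/(3-2b_l^2)\big)}{b_l^2\sqrt{3-2b_l^2}}.$$

Each factor is $e^{O(1/d)}$, so the product is bounded by an absolute constant. ∎

### A.3 Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* By Lemma A.1, the norms of $\psi,\psi_0,\psi_1$ are $\lesssim\langle y\rangle$. On a unit ball of parameters, $W$ changes by $\lesssim Z$. Thus (7) and (8) provide integrable envelopes for differentiating $F,F_0,F_1$ twice under the expectation. They also bound the $i$th derivative of each by $\lesssim\mathbb E[Z^iW]\lesssim1$, for $i\le2$.

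For $i\le1$, the same estimates give

$$\|\nabla^i(F-F_0-F_1)\|\lesssim\mathbb E[ZW\mathbf 1\{Z^2>1/\delta\}]\le\delta\,\mathbb E[Z^3W]\lesssim\delta,$$

$$\|\nabla^iF_1\|\lesssim m^{-3}\,\mathbb E[ZW^3]\lesssim m^{-3}.$$

All three claims follow from the product rule. ∎

*Proof of Theorem 4.6.* Write $\nabla^i\hat F_j=\sum_{l\le1/\delta}X_l$, where $X_l=0$ for a discarded input. The terms are independent and identically distributed. The sampling weights cancel in expectation, so $\mathbb E\nabla^i\hat F_j=\nabla^iF_j$.

Since $\mathbb P(X_1\ne0)\le\delta\,\mathbb EZ^2$, Cauchy–Schwarz gives $(\mathbb E\|X_1\|)^2\le\delta\,\mathbb EZ^2\,\mathbb E\|X_1\|^2$. Therefore

$$\mathbb E\|\nabla^i\hat F_j\|^2\le\frac{1+\mathbb EZ^2}{\delta}\,\mathbb E\|X_1\|^2\lesssim\mathbb E_z\Big[\frac{\mathbf 1\{Z^2\le1/\delta\}}{Z^2}\int\frac{\|\nabla^i_\phi\rho_\phi\|^2}{\rho_{\bar\phi}}\,\mathbb E[\|a_j\|^2|y]\,dy\Big].$$

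Lemma A.1, (9) and (7) now yield

$$\begin{aligned}\mathbb E\|\nabla^i\hat F_0\|^2&\lesssim\mathbb E[Z^2W^2]\lesssim1&&(i\le2),\\ \mathbb E\|\nabla^i\hat F_1\|^2&\lesssim m^{-4}\,\mathbb EW^4\lesssim m^{-4}&&(i\le1),\\ \mathbb E\|\nabla^2\hat F_1\|^2&\lesssim m^{-2}\,\mathbb E[Z^2W^2]\lesssim m^{-2}.\end{aligned}$$

The two factors in each inner product in (4) are independent. The product rule gives unbiasedness and the stated moment bounds.

The expected number of kept inputs is at most $\mathbb EZ^2\lesssim1$. By (7) and (8) at $\bar\phi$, the expected number of fresh queries is at most $\mathbb E_z[Z^2\int\rho_{\bar\phi}h_y^2\,dy]\lesssim m^{-2}$. ∎

### A.4 Proofs of Theorems 4.7 and 4.9

*Proof of Theorem 4.7.* Take $\delta\le\Lambda^{-C_0}$. Since $m\le\delta^{-1/3}$, every quantity rounded up in Algorithm 1 is at least one. Rounding thus costs at most a factor of two. Also $m\ge\frac12\delta^{-\alpha_d/d}$.

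**Gradient error.** Steps have length at most $\delta$. Integrating the Hessian bound of Theorem 4.6 along a step gives, conditionally on the past,

$$\mathbb E\|\nabla\hat f_j(\phi_t)-\nabla\hat f_j(\phi_{t-1})\|^2\lesssim m_j^{-2}\delta^2.$$

Between restarts, $v_{j,t}-\nabla f_j(\phi_t)$ is a martingale. Summing the variances of its initial value and its increments,

$$\mathbb E\|v_{j,t}-\nabla f_j(\phi_t)\|^2\lesssim\frac{m_j^{-4}}{m_j^{-4}\delta^{-2}}+\frac1{m_j\delta}\cdot\frac{m_j^{-2}\delta^2}{m_j^{-3}\delta^{-1}}=2\delta^2.$$

If $d\le4$, the omitted gradient satisfies $\|\nabla f_1\|\lesssim m^{-3}\le8\delta$. In every dimension, Theorem 4.5 then shows that $e_t=\|v_t-\nabla\mathcal L(\phi_t)\|$ has $\mathbb Ee_t\lesssim\delta$.

**Descent.** We have $\langle\nabla\mathcal L(\phi_t),v_t/\|v_t\|\rangle\ge\|\nabla\mathcal L(\phi_t)\|-2e_t$, including when $v_t=0$. By Theorem 4.5, there is $A=\Lambda^{C_1}$, with $C_1\ge1$ absolute, such that $\mathcal L\le A$ and

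$$\mathbb E\mathcal L(\phi_{t+1})\le\mathbb E\mathcal L(\phi_t)-\delta\,\mathbb E\|\nabla\mathcal L(\phi_t)\|+A\delta^2.$$

Choose $1/\delta=\lceil3A^2\Lambda^{C_0}/\varepsilon\rceil$ and $T=\lceil2A/(\varepsilon\delta)\rceil$. Summing over $t$ gives

$$\mathbb E\|\nabla\mathcal L(\hat\phi)\|\le\frac A{\delta T}+A\delta\le\varepsilon,\qquad\mathbb E\mathcal L(\hat\phi)-\mathcal L(\phi_0)\le TA\delta^2\le1.$$

**Cost.** We have $T\lesssim\delta^{-2}$. The number of copies of $\hat f_j$ is therefore

$$\lesssim Tm_j^{-3}\delta^{-1}+(1+Tm_j\delta)\,m_j^{-4}\delta^{-2}\lesssim m_j^{-3}\delta^{-3}.$$

Each copy uses two independent thinned samples, and so $\lesssim1$ expected network queries and kernel evaluations. This gives the bound $\lesssim\delta^{-3}$ for both.

Fresh queries occur only for $j=1$ and $d\ge5$. Their expected number is $\lesssim m^{-5}\delta^{-3}\le32\,\delta^{-3d/(d+5)}$.

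It remains to count the queries that fill the cache. In one thinned sample, the sum of $\langle x\rangle+\langle y\rangle$ over kept inputs has expectation $\lesssim\mathbb E[Z^2W]\lesssim1$. The largest such value in the whole run thus has expectation $\lesssim\delta^{-3}$. The level of $x$ is at most $1+\log_2\langle x\rangle$, so by Jensen's inequality the expected number of levels is $\lesssim\log(1/\delta)$. Each level costs at most $(d+1)m^d\le(d+1)\delta^{-\alpha_d}$ queries. Since $\alpha_d<3$ and $1/\delta\lesssim1/\varepsilon$, the theorem follows. ∎

*Proof of Theorem 4.9.* Let $\beta=2$ in case (a) and $\beta=1$ in case (b). Use the second line of (3) for every $y$, and set

$$m=\lfloor\delta^{-3/(d+2\beta)}\rfloor,\qquad\pi(y)=\min\{1,\langle y\rangle^2m^{-2\beta}\},\qquad m_0=m_1=1,\qquad\mathcal J=\{0,1\}.$$

Only the first form in (2) is needed, so values of $U$ and derivatives of $k$ never appear.

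By (6), $\mathbb E[\|r\|^2|y]\lesssim\min\{h_y^2,h_y^{2\beta}\}$. Use the first of these bounds when $\pi(y)=1$ and the second otherwise. This gives $\mathbb E[\|a_1\|^2|y]\lesssim\langle y\rangle^2$, the same bound as for $a_0$.

The proofs above then apply with $m_j=1$; the bound on $\nabla f_1$ is not needed because both gradients are tracked. They produce an $\varepsilon$-solution from $\lesssim\delta^{-3}$ thinned samples. Each sample makes $\lesssim m^{-2\beta}\mathbb E[Z^2W^2]\lesssim m^{-2\beta}$ fresh queries in expectation. The expected total is $\lesssim m^d\log(1/\delta)+m^{-2\beta}\delta^{-3}$, as claimed. ∎

### A.5 Proof of Theorem 4.8

Symbols introduced in this subsection are local to it. Constants in $O(\cdot)$ may depend on $d$, and $o(\cdot)$ refers to $\varepsilon\to0$ with $d$ and $a$ fixed.

The instance has $N$ stages, each with a secret key. Half of each key is encoded in the biases of many small bumps in the target. The network reveals the other half once the preceding key is known. We show that a solution must contain the last key, and that passing each stage takes more than $b^2$ target queries.

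Set

$$K=\lceil\log^2(1/\varepsilon)\rceil,\quad r=\big\lfloor(K^{20}\varepsilon)^{-1/\max\{9,d+5\}}\big\rfloor,\quad R=r^3,\quad b=r^{\max\{d-4,0\}},$$

$$N=R^d/b^2,\qquad\varrho=K^4R,\qquad\kappa=\frac{\varrho^{-4}}{2bK}=\frac1{2K^{17}R^4b}.$$

These choices give

$$N\le R^4b,\qquad R^3b\le(K^{20}\varepsilon)^{-1}. \tag{10}$$

For small $\varepsilon$ we have $R^d/4\ge\varepsilon^{-\alpha_d}\log^{-120}(1/\varepsilon)$. It suffices to rule out an expected budget of $R^d/4$ target queries.

#### Step 1: A curve and its translates

The integer $J=R^{d-1}/b^2$ is a power of $r$ not exceeding $R^{d-1}$. Write $J=J_2\cdots J_d$ with each $J_i$ dividing $R$; for $d=1$ the product is empty. List the points of $K\prod_{i=2}^d\{1,\dots,J_i\}$ as $p_0,\dots,p_{J-1}$.

Fix a smooth $4$-periodic function $\Sigma$ with $\Sigma(u)=u$ on $[0,2]$ and $|\Sigma|\le3$. Define a curve $\gamma:\mathbb R\to\mathbb R^d$ as follows.

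- Its first coordinate is $KR\,\Sigma(\tau/(KR))$.
- Its other coordinates equal $p_j$ when $\tau/(KR)\in[4j,4j+2]$. Between these intervals they move along the segment from $p_j$ to $p_{j+1}$ by a fixed smooth step function. Before the first interval and after the last they are constant.

Then $\|\gamma'\|=O(1)$ and $\|\gamma''\|=O(1/(KR))$.

List the times $4jKR+Kl$, for $0\le j<J$ and $1\le l\le R$, as $\tau_1<\dots<\tau_N$. Put $\tau_{N+1}=\tau_N+K$. Consecutive gaps lie in $[K,4KR]$, and $\tau_{N+1}\le4KN$. For $t\le N$, the points $\gamma(\tau_t)$ are distinct elements of $K\mathbb Z^d$, and

$$\gamma(\tau)-\gamma(\tau_t)=(\tau-\tau_t)e_1\qquad\text{if }|\tau-\tau_t|\le2. \tag{11}$$

Consider the $K^3b^2$ offsets

$$o=(10KRl_1,\ KJ_2l_2,\dots,KJ_dl_d),\qquad1\le l_1\le K^3,\quad0\le l_i<R/J_i\ \ (i\ge2),$$

with integer $l_i$. Split them into $K$ groups of $K^2b^2$ offsets. For $o$ in group $i$ and $t\le N$, call $o+\gamma(\tau_t)$ a *site of type $(t,i)$*. The sites are distinct points of $K\mathbb Z^d$, with norms between $10KR$ and $O(\varrho)$.

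#### Step 2: The target

Draw independent uniform keys $c_t\in\{\pm1\}^{2K}$ for $1\le t\le N$. Given the keys, assign each site $v$ of type $(t,i)$ an independent sign $\eta_v$ with mean $c_{ti}/(2b)$. Only the first half of each key is used here.

Fix a smooth nonzero function $V_0\ge0$, supported in the unit ball, whose derivatives of order at most three have norm at most one. Set

$$U(x)=-\tfrac12\|x\|^2+\sum_v\eta_vV_0(x-v).$$

Assumption 4.2 holds with $L=2$ and $M=1$, and $s_p(0)=0$. Each target query depends on at most one sign, which we say it *reads*.

Let $\bar\eta_{ti}$ be $2b$ times the mean of the signs of type $(t,i)$. By Hoeffding's inequality, the event

$$\mathcal G=\{|\bar\eta_{ti}-c_{ti}|\le1/2\ \text{ for all }t\le N,\ i\le K\}$$

has probability at least $1-2NKe^{-K^2/32}=1-o(1)$.

Put $\Gamma(x)=\mathbb E\nabla V_0(x+\xi)$. Both $\Gamma$ and $\nabla\Gamma$ are $O(e^{-\|x\|^2/4})$. Moreover, $\partial_1\Gamma_1(0)=\mathbb E[V_0(\xi)(\xi_1^2-1)]<0$. Hence there is a constant $\theta\in(0,1)$ such that

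$$\partial_1\Gamma_1(ue_1)\le-\theta\qquad\text{for }|u|\le4\theta. \tag{12}$$

#### Step 3: The network

Write $R\phi=(\tau,\nu,w_1,\dots,w_N)$, with $\tau\in\mathbb R$, $\nu\in\mathbb R^K$ and $w_t\in\mathbb R^{2K}$. Take $\phi_0=0$. Below, $\nabla$ refers to these rescaled coordinates, so that $\nabla_\phi=R\nabla$.

Let $\chi(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This is a nondecreasing $C^2$ function. Define

$$u_{ti}=c_{ti}w_{ti},\qquad g_t=\prod_{i=1}^{2K}\chi(u_{ti}),\qquad g_0=1,\qquad g_{N+1}=0,$$

$$\Phi(u)=1+\tanh u,\qquad\Omega(u)=\int_0^{|u|}\chi(u'-1)\,du',\qquad\lambda_t(\tau)=\chi(2-|\tau-\tau_t|/\theta).$$

The even function $\Omega$ vanishes on $[-1,1]$ and has slope $\pm1$ outside $[-2,2]$.

Let $\chi_t(\tau)=\chi((\tau-\tau_t)/\theta)$ for $1\le t\le N+1$, with $\chi_0=1$ and $\chi_{N+2}=0$. The functions $\omega_t=\chi_t-\chi_{t+1}$, for $0\le t\le N+1$, form a partition of unity. Set

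$$\begin{aligned}H={}&K^2\sum_{t=0}^{N+1}(2g_t-1)\int_0^\tau\omega_t\;-\;K\sum_{i\le K}\Omega(\nu_i)\\&+\sum_{t=1}^N\Big[g_t+g_{t+1}\sum_{i\le2K}\Phi(u_{ti})+g_{t-1}\sum_{i>K}\Phi(u_{ti})+\frac{\lambda_t}K\sum_{i\le K}\tanh\nu_i\tanh w_{ti}-\sum_{i\le2K}\Omega(w_{ti})\Big].\end{aligned}$$

We have $H(0)=K$. The first sum is nonpositive for $\tau\le0$ and decreases for $\tau\ge\tau_{N+1}+\theta$, so $\sup H=O(K^3N)$.

Every first and second partial derivative of $H$ is $O(K^3R)$. There are $O(KN)$ coordinates, and at any point each row of the Hessian has $O(K)$ nonzero entries. Hence $\|\nabla H\|=O(K^4R\sqrt N)$ and $\|\nabla^2H\|=O(K^4R)$. By (10), uniformly in $\phi$,

$$\kappa H\le o(1),\qquad\|\nabla_\phi(\kappa H)\|+\|\nabla_\phi^2(\kappa H)\|=o(1). \tag{13}$$

Fix a smooth nondecreasing function $\Xi:\mathbb R\to[0,4]$ with $\Xi(u)=2+u$ on $[-1,1]$ and $\Xi'=0$ outside $[-2,2]$. Put $\Theta(u)=R(\Xi(u/R)-2)$, which equals $u$ for $|u|\le R$.

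Take $k\equiv1$, $\sigma\equiv1$ and $d_z=1$. The mixing distribution puts mass $1-\varrho^{-4}$ at zero. It spreads the remaining mass equally over distinct atoms $z_o\in[\varrho,2\varrho]$, one for each offset. For $o$ in group $i$, set

$$\mu(z_o;\phi)=o+\gamma(\tau)+\theta\,\Theta(\nu_i)e_1.$$

Define $\mu(0;\phi)$ by the equation

$$\mathbb E_z\mu(z;\phi)=-\Xi(-\kappa H)e_1.$$

The means $\mu(z_o;\phi)$ are $O(\varrho)$, and their first two derivatives in $\phi$ are $O(R)$. By (13), $\mu(0;\phi)$ and its first two derivatives are $O(1)$. Thus $\mathbb E|z|^4\le16$ and $\mathbb E_{q_\phi}\|x\|^4=O(1)$. Assumptions 4.1–4.4 hold with $\Lambda\le\Lambda_d$ for every choice of keys and signs.

#### Step 4: A solution contains the last key

Assume $\mathcal G$ holds. Since $k\equiv1$, formula (1) gives

$$F=\mathbb E_{q_\phi}s_p=\Xi(-\kappa H)e_1+\kappa V,$$

where

$$V=\sum_{i\le K}\sum_{t\le N}\bar\eta_{ti}\,\Gamma\big(\gamma(\tau)-\gamma(\tau_t)+\theta\,\Theta(\nu_i)e_1\big)+E.$$

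The term $E$ collects the interactions of $\mu(0;\phi)$ with all sites, and of each $\mu(z_o;\phi)$ with the sites of other offsets. All these distances are at least $K$. Hence $E$ and $\nabla E$ are at most $\varepsilon^{-O(1)}e^{-K^2/4}=o(K^{-2})$. Summing the decay of $\Gamma$ over the lattice gives $\|V\|+\|\nabla V\|=O(K)$ and $\|\partial_{\nu_i}V\|=O(1)$. In particular,

$$\mathcal L(0)=4+o(1),\qquad\inf\mathcal L\ge4-o(1),\qquad\mathcal L\ge9-o(1)\ \text{ where }\kappa H<-1. \tag{14}$$

**Lemma A.3.** *Let $\Pi=H-V_1$. If $\|\nabla\Pi\|\le K^{-2}$ at a point, then $g_N>3/4$ there.*

*Proof.* **The coordinates $\nu_i$.** Suppose $\lambda_t(\tau)>0$, which holds for at most one $t$. Put $v=c_{ti}\nu_i$. Then

$$c_{ti}\,\partial_{\nu_i}\Pi=-K\Omega'(v)-c_{ti}\,\partial_{\nu_i}V_1+O(1/K).$$

For $v\le-2$ this is $K-O(1)$. For $-2\le v\le1$, the first term is nonnegative. The second is then at least $\theta^2/2-o(1)$, by (11), (12) and $c_{ti}\bar\eta_{ti}\ge1/2$. Both cases contradict the hypothesis. Hence

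$$\lambda_t(\tau)>0\quad\Longrightarrow\quad c_{ti}\nu_i>1\ \text{ for all }i\le K. \tag{15}$$

**The coordinates $w_t$.** The function $V$ depends on these only through $E$, so $|\partial H/\partial u_{ti}|\le2K^{-2}$. When $u_{ti}\le1$, every term of $H$ is nondecreasing in $u_{ti}$ to first order. This follows from (15), the monotonicity of $\chi$ and $\Phi$, and the inequalities $\Phi\ge0$, $\int_0^\tau\omega_t\ge0$ and $\Omega'(u_{ti})\le0$. So when $u_{ti}\le1$, no single term can contribute more than $2K^{-2}$ to $\partial H/\partial u_{ti}$. We draw three consequences for $1\le t\le N$.

*(i) $g_t\notin[1/4,3/4]$.* Otherwise every $u_{ti}$ exceeds $1/3$, because $\chi(1/3)<1/4$. On $[1/3,1]$ we have $\chi'(u)=30u^2(1-u)^2$ and $1-\chi(u)\le10(1-u)^3$. Thus $\chi'\ge(1-\chi)/3$ on $[1/3,\infty)$, and

$$\sum_i\frac{\partial g_t}{\partial u_{ti}}\ge\frac{g_t}3\sum_i\big(1-\chi(u_{ti})\big)\ge\frac{g_t(1-g_t)}3\ge\frac1{16}.$$

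Some summand on the left is at least $1/(32K)$. Its coordinate has $u_{ti}<1$, a contradiction.

*(ii) If $g_{t+1}>3/4$, then $g_t=1$.* If $u_{ti}\le-2$, the term $-\Omega(w_{ti})$ contributes $1$. If $-2\le u_{ti}\le1$, the term $g_{t+1}\Phi(u_{ti})$ contributes at least $\frac34\operatorname{sech}^2(2)$. So every $u_{ti}$ exceeds $1$.

*(iii) If $g_{t-1}>3/4$ and $\lambda_t(\tau)=1$, then $g_t=1$.* The case $u_{ti}\le-2$ is excluded as before. Suppose $-2\le u_{ti}\le1$. For $i>K$, use the term $g_{t-1}\Phi(u_{ti})$. For $i\le K$, the term containing $\lambda_t$ contributes at least $K^{-1}\tanh(1)\operatorname{sech}^2(2)$, by (15).

**The coordinate $\tau$.** We have

$$\partial_\tau\Pi=K^2\Big(2\sum_t\omega_t(\tau)g_t-1\Big)+O(K).$$

Hence $\sum_t\omega_tg_t\in[1/4,3/4]$. By (i), no single $\omega_t(\tau)$ equals one. So $\tau\in[\tau_t,\tau_t+\theta]$ for some $1\le t\le N+1$. One of $g_{t-1},g_t$ then exceeds $3/4$, and the other is below $1/4$. By (ii), together with $g_0=1$ and $g_{N+1}=0$, the larger one is $g_{t-1}$. If $t\le N$, this contradicts (iii). Thus $t=N+1$ and $g_N>3/4$. ∎

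Now suppose $\kappa H\ge-1$ and $g_N=0$. The first coordinate of $F$ is $2-\kappa\Pi\ge2-o(1)$, and

$$\nabla_\phi\mathcal L=-2R\kappa(2-\kappa\Pi)\nabla\Pi+2R\kappa^2\sum_{l\ge2}V_l\nabla V_l.$$

Lemma A.3 and (10) give

$$\|\nabla_\phi\mathcal L\|\ge R\kappa\big(K^{-2}-O(\kappa K^2)\big)\ge\frac1{4K^{19}R^3b}\ge\frac{K\varepsilon}4. \tag{16}$$

Let $\hat\phi$ be an $\varepsilon$-solution. Markov's inequality for $\mathcal L-\inf\mathcal L$, with (14), shows that $\kappa H<-1$ at $\hat\phi$ with probability at most $1/5+o(1)$. The gradient at $\hat\phi$ is as large as in (16) with probability at most $4/K$. Therefore, on every instance in $\mathcal G$,

$$\mathbb P\big(g_N(\hat\phi)>0\big)\ge4/5-o(1). \tag{17}$$

#### Step 5: The last key is hard to find

Suppose the algorithm makes at most $R^d/4$ expected target queries on every instance. Count its output as a final network query. Stop it before it exceeds $R^d=Nb^2$ target queries or $Q=\lceil\varepsilon^{-a-1}\rceil$ network queries.

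Say that a network query *hits* $t$ if $g_t>0$ at the queried parameter. By (17) and Markov's inequality, the stopped algorithm hits $N$ with probability at least $4/5-1/4-o(1)$, averaged over the random instance. We show that this probability is $o(1)$.

For $1\le t\le N$, let $H^{(t)}$ be $H$ with $g_{t'}$ replaced by zero for all $t'\ge t$. It depends on the keys only through $c_1,\dots,c_{t-1}$ and the second half of $c_t$. If a query does not hit $t'$, then $g_{t'}$ and its first two derivatives vanish there. So runs against the networks built from $H$ and from $H^{(t)}$ make the same queries, up to and including the first query that hits an index at least $t$.

For $2\le t\le N$, let $A_t$ be the event that the first query hitting an index at least $t-1$ hits $t$. The run against $H^{(t-1)}$ is independent of the second half of $c_t$. Each of its queries therefore hits $t$ with probability at most $2^{-K}$, and

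$$\mathbb P(A_t)\le Q2^{-K}.$$

For $1\le t\le N$, let $B_t$ be the event that the first query hitting an index at least $t$ hits $t$, and that at most $b^2$ signs of stage $t$ were read before it. To bound its probability, run the algorithm against $H^{(t)}$ and stop before it reads more than $b^2$ signs of stage $t$.

Compare this run with a null model in which the signs of stage $t$ are independent fair coins. Under the null model, the run is independent of the first half of $c_t$, so it hits $t$ with probability at most $Q2^{-K}$.

The likelihood ratio of the true model to the null model, for the keys and the stopped run, is a product. It has one factor $1+c_{ti}\eta_v/(2b)$ for each newly read sign of type $(t,i)$. Under the null model, each factor has conditional second moment $1+1/(4b^2)$. The ratio thus has second moment at most $e^{1/4}$, and Cauchy–Schwarz gives

$$\mathbb P(B_t)\le\big(e^{1/4}Q2^{-K}\big)^{1/2}.$$

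Suppose the stopped algorithm hits $N$. Some stage $t$ has at most $b^2$ of its signs read during the whole run. Consider the first query hitting an index at least $t$. If it hits some $t'>t$, then $A_{t'}$ occurs. Otherwise $B_t$ occurs. Hence

$$\mathbb P(\text{the algorithm hits }N)\le NQ2^{-K}+N\big(e^{1/4}Q2^{-K}\big)^{1/2}=o(1),$$

because $N$ and $Q$ are polynomial in $1/\varepsilon$ and $K\ge\log^2(1/\varepsilon)$. This contradiction proves the theorem. ∎

**Remark A.4.** The constant kernel can be replaced by a Gaussian kernel. With bandwidth $\varpi$, we have $|k-1|\le\|x-x'\|^2/(2\varpi^2)$ and $\|\nabla_1k\|\le\|x-x'\|/\varpi^2$. Since $\sigma\equiv1$,

$$\mathcal L=\mathbb E\big[k(x,x')\,(s_p(x)+\xi)^\top(s_p(x')+\xi')\big].$$

All means and Jacobians in the construction are bounded by a power of $1/\varepsilon$. Taking $\varpi$ to be a sufficiently large power of $1/\varepsilon$ therefore changes $\mathcal L$ and $\nabla_\phi\mathcal L$ by $o(\varepsilon)$, uniformly. The bound (17) and Step 5 are unaffected.
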